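# The Price of an Unknown Switching Cost in Online Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds with switching cost usually assume that the method is told how switching is charged. We determine what it costs not to be told. Suppose that moves in a convex body in $\mathbb R^d$ are charged by the $\sigma$-th power, $1\le\sigma\le2$, of a hidden Mahalanobis distance in which the body has diameter at most one. For Online Algorithms (OA) with $T$ rounds and budget of dynamics $D$, the minimax dynamic regret over the worst body has order
$$T^{1-\sigma/2}\big[(1+D)(1+D+d)\big]^{\sigma/4}$$
throughout the sublinear regime. The price of ignorance is thus a factor of order $(1+d/(1+D))^{\sigma/4}$. For Online Convex Optimization (OCO), the same formula with $\sigma=1$ is tight up to a logarithm of $d$. In particular, on every convex body one can compete with the regret bound of the best preconditioner in hindsight within a factor $O(d^{1/4})$, and the exponent $1/4$ is optimal. Our method extends to families of Bregman divergences, with a barrier parameter in place of $d$. We also give an exact formula for the minimax regret of OA on each domain.

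**Keywords:** dynamic regret, switching cost, Mahalanobis distance, Bregman divergence, adaptive regularization.

## 1 Introduction

Online decision making is commonly studied in two settings. In both, a method picks a point $x_t$ of a convex set $\mathcal X\subset\mathbb R^d$ in each of $T$ rounds and pays a convex loss $f_t(x_t)$.

- In Online Algorithms (OA), $f_t$ is revealed before $x_t$ is picked.
- In Online Convex Optimization (OCO), it is revealed afterwards.

Zhao et al. [1] add the switching cost $\|x_{t+1}-x_t\|^\sigma$ and compare with sequences of path length at most $D$. For $D\ge1$ they obtain dynamic regret $O(T^{1/(1+\sigma)}D^{\sigma/(1+\sigma)})$ for OA and $O(\sqrt{TD})$ for OCO. They end by asking about switching costs given by a Mahalanobis distance or a Bregman divergence.

If that distance is given, it can serve as the mirror map. Often it is not given. The wear caused by reconfiguring a system may surface much later, and different parties may weigh the same change differently. This raises two questions.

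- *Can one method do well for all distances at once?*
- *How much regret is saved by knowing the distance?*

We answer both. Consider all Mahalanobis distances in which $\mathcal X$ has diameter at most one, and put
$$\Lambda=\sqrt{(1+D)(1+D+d)}.$$
Table 1 shows that hiding the distance replaces $1+D$ by $\Lambda$. The standard remedy, a fixed John ellipsoid, replaces it by $d(1+D)$.

| | OA | OCO |
|---|---|---|
| Distance known | $T^{1-\sigma/2}(1+D)^{\sigma/2}$ | $\sqrt{T(1+D)}$ |
| Unknown, fixed John ellipsoid | $T^{1-\sigma/2}(d(1+D))^{\sigma/2}$ | $\sqrt{Td(1+D)}$ |
| **Unknown, our upper bound** | $T^{1-\sigma/2}\Lambda^{\sigma/2}$ | $\sqrt{T\Lambda}$ |
| **Unknown, our lower bound** | $T^{1-\sigma/2}\Lambda^{\sigma/2}$ | $\sqrt{T\Lambda}/\log(2+d)$ |

*Table 1. Dynamic regret up to absolute constants, for $T\gtrsim\Lambda$. In OCO the losses are 1-Lipschitz in the distance that charges the moves.*

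Our contributions are the following.

- We give a proximal method that learns its mirror map from its own moves. It attains the upper bounds in Table 1 and applies to finite-dimensional families of Bregman divergences.
- We prove the lower bounds in Table 1, against randomized methods and with linear losses.
- We show that in OA the exponent and the weight of the cost can also be hidden, at a logarithmic price. Hiding both the exponent and $D$ has a polynomial price.
- We express the minimax regret of OA exactly, on every domain and for every locally bounded family of convex switching costs.

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 presents the problem and the methods. Section 5 states the results, and Section 6 concludes. Proofs follow the references.

## 2 Related work

### 2.1 Dynamic regret and switching cost

For $\sigma=1$ and a known norm, Chen et al. [2] obtain dynamic regret $O(\sqrt{TD})$ in OA. Zhang et al. [4, 5] obtain $O(\sqrt{T(1+D)})$ without knowing $D$, and [4] gives a matching lower bound. Goel et al. [3] treat known squared and Bregman costs.

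Recent papers let a scalar weight on the movement vary over time [6, 7], or hide the structure of the operating cost [8]. In all of these works the method knows the geometry of the switching cost.

### 2.2 Adaptive regularization and minimax regret

AdaGrad [10] and its relatives [11] learn a preconditioner from gradients. McMahan and Streeter [9] compare such methods with the best regret bound in hindsight. They obtain constant ratios for particular domains, such as boxes and ellipsoids. On a general domain, the guarantee of MetaGrad [12] gives $\tilde O(\sqrt{dT})$ static regret in our OCO setting, without switching cost. Model selection [13] pays the square root of the logarithm of the number of candidate geometries. We know of no earlier $O(d^{1/4})$ ratio for general domains, or of a corresponding lower bound.

Several ingredients are borrowed. The proximal step is the implicit update of [14]. Choosing a regularizer by a second optimization appears in [11], and self-concordant barriers are used as regularizers in [15]. Our hard domain uses a real-valued analogue of Schulman's tree codes [16] and the classical dyadic decomposition of partial sums. Our exact formula follows the minimax approach to regret [17, 18, 19], and its simplest case is the maximal variation of a martingale [20]. The main new steps are the damped update of the mirror map, analyzed in Lemma 1, and the domain of Lemma 3.

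## 3 Preliminaries

### 3.1 Online algorithms and online convex optimization

The domain $\mathcal X\subset\mathbb R^d$ is a convex body, that is, a compact convex set with nonempty interior. The losses $f_t:\mathcal X\to\mathbb R$ are convex, continuous, and fixed before play. An OA method chooses its $t$-th decision from $f_1,\dots,f_t$, and an OCO method from $f_1,\dots,f_{t-1}$. Both may randomize.

For a known reference norm $\|\cdot\|$, the comparators are
$$\mathcal L_D^T=\Big\{y\in\mathcal X^T:\ \sum_{t=1}^{T-1}\|y_{t+1}-y_t\|\le D\Big\}.$$

### 3.2 Notations and assumptions

- $\|\cdot\|_*$ is the dual of the reference norm, and $|\cdot|$ is the Euclidean norm.
- $\|v\|_S=\sqrt{v^\top Sv}$ for $S\succeq0$.
- $B_\Phi(x,y)=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle$. Note that it is linear in $\Phi$.
- $\lesssim$ and $\gtrsim$ hide absolute constants only.

The method knows a family $\mathcal M$ of candidate mirror maps.

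**Assumption 1.** $\mathcal M$ is a compact convex subset of a finite-dimensional space of $C^1$ functions on a neighborhood of $\mathcal X$, and the following hold.

- For all $\Phi\in\mathcal M$ and $x,y\in\mathcal X$, we have $B_\Phi(x,y)\le1$ and $\|\nabla\Phi(x)-\nabla\Phi(y)\|_*\le2$.
- $\mathcal M$ lies in a closed convex subset $\mathcal K$ of the same space and meets its relative interior. Every member of $\mathcal K$ is convex on $\mathcal X$.
- $F$ is a $\nu$-self-concordant barrier for $\mathcal K$ within its affine hull.

Such an $F$ is convex and twice continuously differentiable on the relative interior, and tends to infinity at the relative boundary. We use only two further facts [21, Theorem 2.1.1 and Proposition 2.3.2]. Let $\Phi$ be a relative interior point.

First, $\Phi+H\in\mathcal K$ whenever $\nabla^2F(\Phi)[H,H]<1$. Hence, for every linear $\ell$ that is nonnegative on $\mathcal K$ and every direction $H$ in the affine hull,
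$$\ell(H)^2\le\ell(\Phi)^2\,\nabla^2F(\Phi)[H,H].\tag{1}$$
Second, for every $\Psi\in\mathcal K$,
$$F\big(\tfrac12(\Phi+\Psi)\big)\le F(\Phi)+\nu\ln2.\tag{2}$$

## 4 Dynamic regret with unknown switching cost

### 4.1 Formulation

For $\Phi\in\mathcal M$ and $1\le\sigma\le2$, let
$$\mathrm{cost}_\Phi(x)=\sum_{t=1}^Tf_t(x_t)+\sum_{t=1}^{T-1}B_\Phi(x_{t+1},x_t)^{\sigma/2}.$$

**Definition 1.** The dynamic regret under $\Phi$ of a method $A$ with decisions $x$ is
$$\mathcal R_D^A(\Phi)=\mathbb E\,\mathrm{cost}_\Phi(x)-\min_{y\in\mathcal L_D^T}\mathrm{cost}_\Phi(y).$$

The method observes neither $\Phi$ nor the switching costs that it pays. One sequence of decisions must therefore serve every $\Phi\in\mathcal M$. Throughout, we write
$$h=\sqrt{1+\frac{\nu}{1+D}},\qquad \Lambda=h(1+D)=\sqrt{(1+D)(1+D+\nu)}.$$

### 4.2 Scope of the new formulation

- **All Mahalanobis distances.** Let the reference norm have unit ball $\mathcal X-\mathcal X$, and let
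$$\mathcal S=\{S\succeq0:\ \|x-y\|_S\le1\text{ for all }x,y\in\mathcal X\}.$$
Identify $S$ with $\Phi(x)=x^\top Sx$, so that a move $v$ costs $\|v\|_S^\sigma$. We have $\langle2S(x-y),v\rangle\le2\|v\|_S\le2\|v\|$. Assumption 1 thus holds with $\mathcal K$ the semidefinite cone, $F=-\ln\det$ and $\nu=d$.
- **Parametric Bregman divergences.** If $\mathcal M$ has dimension $p$, take $\mathcal K=\mathcal M$. Its universal barrier is $p$-self-concordant [22], so $\nu=p$ is always available.
- **A known cost.** If $\mathcal M$ is a single point, then $F=0$ and $\nu=0$.

Our upper bounds do not use the comparator's switching cost. They therefore also cover every smaller nonnegative cost, such as the $\sigma$-th power of a norm whose square is at most $B_\Phi$.

### 4.3 Algorithm

Our method is Proximal Descent with a Learned mirror map (PDL).

> **Algorithm 1: PDL-OA.** Input: a learning rate $\gamma$ and a point $x_0\in\mathcal X$.
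>
> Set $\Phi_1\in\arg\min_{\mathcal M}F$. For $t=1,\dots,T$:
>
> 1. Observe $f_t$.
> 2. Play $x_t\in\arg\min_{x\in\mathcal X}\ \gamma f_t(x)+B_{\Phi_t}(x,x_{t-1})$.
> 3. Put $\ell_t(\Phi)=B_\Phi(x_t,x_{t-1})$, $\ L_t=\sum_{s\le t}\ell_s$, $\ w_t=\ell_t(\Phi_t)$ and $\alpha_t=w_t/2$.
> 4. Choose $\Phi_{t+1}\in\arg\max\{hL_t(\Phi)-F(\Phi):\ \Phi\in(1-\alpha_t)\Phi_t+\alpha_t\mathcal M\}$.

> **Algorithm 2: PDL-OCO.** In round $t$, play $x_{t-1}$. Then observe $f_t$ and compute $x_t$ and $\Phi_{t+1}$ as in Algorithm 1.

Step 4 shifts the mirror map toward candidates under which the past moves were expensive. The size of the shift is limited by the size of the last move. Since $\alpha_t\le1/2$, every $\Phi_t$ lies in $\mathcal M$ and in the relative interior of $\mathcal K$.

Both optimization steps are convex programs. For Mahalanobis distances, step 4 is a determinant maximization that depends on the past moves through one $d\times d$ matrix. When $\mathcal X$ is a polytope, it has one linear constraint for each pair of vertices. We do not claim polynomial running time for general domains.

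## 5 Theoretical analysis

### 5.1 New bounds for dynamic regret with unknown switching cost

Put $\delta=\sqrt{22\Lambda/T}$. The first result needs no bound on the losses or their gradients.

**Theorem 1.** *Under Assumption 1, Algorithm 1 with $\gamma=\delta^{2-\sigma}/(5\sigma h)$ satisfies, for all losses and all $\Phi\in\mathcal M$,*
$$\mathcal R_D^{\text{PDL-OA}}(\Phi)\le T^{1-\sigma/2}(22\Lambda)^{\sigma/2}.$$

**Remark 1.** For $\nu=0$ the argument reduces to the standard analysis of a proximal step. That case already improves the rate in [1] when $\sigma>1$ and $1\le D=o(T)$. The new content is the dependence on $\nu$. For comparison, the initial matrix $S_1$ satisfies $\operatorname{tr}(S_1^{-1}S)\le d$, and hence $S\preceq dS_1$, for all $S\in\mathcal S$. Never updating it gives the second row of Table 1.

**Theorem 2.** *Under Assumption 1, run Algorithm 2 with $\gamma=\delta/(5h(G+1))$. Suppose that $\Phi\in\mathcal M$ satisfies $f_t(x)-f_t(x')\le G\,B_\Phi(x',x)^{1/2}$ for all $t$ and all $x,x'\in\mathcal X$. Then, for every $\sigma\in[1,2]$,*
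$$\mathcal R_D^{\text{PDL-OCO}}(\Phi)\le(G+1)\sqrt{22\Lambda T}.$$

The same analysis applies to ordinary regret.

**Corollary 1.** *For every convex body $\mathcal X\subset\mathbb R^d$ there is an OCO method, given only $\mathcal X$, whose static regret on linear losses $\langle g_t,\cdot\rangle$ is at most*
$$19(1+d)^{1/4}\ \inf_{S\succ0}\ \operatorname{diam}_S(\mathcal X)\Big(\sum_{t=1}^T\|g_t\|_{S^{-1}}^2\Big)^{1/2}.$$

Here $\operatorname{diam}_S$ is the diameter in $\|\cdot\|_S$. The infimum is the usual bound for gradient descent, with the preconditioner and the learning rate both tuned in hindsight.

Next we show that these bounds are optimal.

**Theorem 3.** *There is an absolute constant $C$ such that, for every $d\ge1$ and $D\ge0$, some convex body $\mathcal X\subset\mathbb R^d$ has the following properties. Let $\mathcal M=\mathcal S$, $\nu=d$, $T\ge C\Lambda$ and $\sigma\in[1,2]$.*

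*(a) For every OA method $A$, there are $S\in\mathcal S$ and linear losses with $|f_t|\le1$ on $\mathcal X$ such that*
$$\mathcal R_D^A(S)\gtrsim T^{1-\sigma/2}\Lambda^{\sigma/2}.$$

*(b) For every OCO method $A$, there are $S\in\mathcal S$ and linear losses, 1-Lipschitz in $\|\cdot\|_S$, such that*
$$\mathcal R_D^A(S)\gtrsim\frac{\sqrt{T\Lambda}}{\log(2+d/(1+D))}.$$
*Part (b) holds even if the method is excused from its switching cost.*

**Remark 2.** Take $D=0$ in (b), and approximate $S$ by the positive definite matrices $(1-\varepsilon)S+\varepsilon S_1$. The infimum in Corollary 1 is then at most $\sqrt T$. So the factor there cannot be reduced below order $d^{1/4}/\log(2+d)$.

The rest of the switching cost can be hidden too, provided that $D$ is known.

**Theorem 4.** *(a) Under Assumption 1, let $T\ge\Lambda$ and multiply the switching cost by a weight $\lambda$. One OA method satisfies, simultaneously for all $\Phi\in\mathcal M$, $\sigma\in[1,2]$ and $\lambda\in[1,T]$,*
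$$\mathcal R_D^A(\Phi)\lesssim\lambda\,T^{1-\sigma/2}\big(\Lambda\log(2T)\big)^{\sigma/2}.$$

*(b) Let $\mathcal X=[0,1]$, with switching cost $|x_{t+1}-x_t|^\sigma$, and let $\kappa\ge1$. If one OA method has regret at most $\kappa T^{1-\sigma/2}(1+D)^{\sigma/2}$ for both $\sigma\in\{1,2\}$ and all $D\ge0$, then $\kappa\gtrsim T^{1/4}$.*

Theorem 3 concerns the worst domain. Our last result gives the value of OA on each domain. Let $\mathcal C$ be a nonempty family of convex functions $c:\mathbb R^d\to\mathbb R$, uniformly bounded on bounded sets. A move $v$ costs $c(v)$ for a hidden $c\in\mathcal C$, and $\mathcal R_D^A(c)$ denotes the resulting regret. Define
$$\Gamma(x,y)=\sup_{c\in\mathcal C}\sum_{t=1}^{T-1}\big[c(x_{t+1}-x_t)-c(y_{t+1}-y_t)\big].$$

**Theorem 5.** *In the OA setting,*
$$\inf_A\ \sup_{f_1,\dots,f_T}\ \sup_{c\in\mathcal C}\mathcal R_D^A(c)=\sup\ \mathbb E\,\Gamma(\hat y,y),\qquad \hat y_t=\mathbb E[y_t\mid\mathcal F_t].$$
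*The supremum on the right is over finite probability spaces, filtrations $(\mathcal F_t)$ and random sequences $y\in\mathcal L_D^T$.*

**Remark 3.** For $D=0$, the sequence $\hat y$ is an arbitrary finitely-valued martingale in $\mathcal X$. Theorems 1 and 5 therefore show that every such martingale $(M_t)$ satisfies
$$\mathbb E\sup_{S\in\mathcal S}\sum_t\|M_{t+1}-M_t\|_S^2\le22\sqrt{1+d}.$$
By Theorem 3, the order $\sqrt d$ is attained. With the supremum outside the expectation, the left side would be at most one.

### 5.2 Insights

**The mirror map need not dominate every distance.** A fixed quadratic map that dominates all of them can lose a factor $d$. It is enough to control the moves that are actually made. Lemma 1 bounds their total divergence under any candidate by $O(\nu/h+h\sum_tw_t)$. The proximal step pays for $\sum_tw_t$, up to an additive $O(1+D)$. Balancing the two terms gives $\Lambda$.

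**The price fades as the environment becomes more dynamic.** The comparator may change many times, but the hidden distance stays the same. Once $D\ge d$, knowing the distance improves the worst-case rate only by a constant factor.

**The two settings pay for different reasons.** In OA, a method could minimize each loss if switching were free, so the whole price comes from the switching cost. In OCO, Theorem 3(b) shows that the price is already present in the operating cost. This agrees with the contrast drawn in [1].

## 6 Conclusion and future work

We have determined the worst-case price of an unknown Mahalanobis switching cost, up to constants for OA and up to a logarithm for OCO. The same method handles families of Bregman divergences.

Several questions remain open. The family of all norms is infinite-dimensional, and we do not know whether the exponent $1/4$ extends to it. Some domains are much easier than those of Theorem 3: on a Euclidean ball, one matrix dominates all of $\mathcal S$. An efficient method that approaches the value in Theorem 5 on each domain would therefore be useful. Finally, our lower bounds assume that the switching costs are not observed, and noisy or delayed observations may reduce the price.

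## References

[1] Y. Zhao, Q. Zhao, X. Zhang, E. Zhu, X. Liu, J. Yin. Understand dynamic regret with switching cost for online decision making. arXiv:1911.12595, 2019.

[2] N. Chen, G. Goel, A. Wierman. Smoothed online convex optimization in high dimensions via online balanced descent. COLT, 2018.

[3] G. Goel, Y. Lin, H. Sun, A. Wierman. Beyond online balanced descent: An optimal algorithm for smoothed online optimization. NeurIPS, 2019.

[4] L. Zhang, W. Jiang, S. Lu, T. Yang. Revisiting smoothed online learning. NeurIPS, 2021.

[5] L. Zhang, L. He, W. Jiang, S. Lu. Revisiting smoothed online learning: Competitive ratio, dynamic regret with switching cost, and best of both worlds. arXiv:2610.24370, 2026.

[6] H. Qiu, A. Jacobsen, E. Esposito, M. Zhang. Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory. arXiv:2602.06902, 2026.

[7] A. Jacobsen, E. Esposito, H. Qiu, M. Zhang. Strongly adaptive online learning with time-varying movement costs. arXiv:2610.32740, 2026.

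[8] N. Bhuyan, D. Mukherjee, A. Wierman. SCaLE: Switching cost aware learning and exploration. arXiv:2601.09042, 2026.

[9] H. B. McMahan, M. Streeter. Adaptive bound optimization for online convex optimization. COLT, 2010.

[10] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR 12, 2011.

[11] V. Gupta, T. Koren, Y. Singer. A unified approach to adaptive regularization in online and stochastic optimization. arXiv:1706.06569, 2017.

[12] T. van Erven, W. M. Koolen. MetaGrad: Multiple learning rates in online learning. NeurIPS, 2016.

[13] D. J. Foster, S. Kale, M. Mohri, K. Sridharan. Parameter-free online learning via model selection. NeurIPS, 2017.

[14] B. Kulis, P. L. Bartlett. Implicit online learning. ICML, 2010.

[15] J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. COLT, 2008.

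[16] L. J. Schulman. Coding for interactive communication. IEEE Transactions on Information Theory 42, 1996.

[17] J. Abernethy, A. Agarwal, P. L. Bartlett, A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT, 2009.

[18] N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. NeurIPS, 2011.

[19] A. Rakhlin, K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. COLT, 2017.

[20] J.-F. Mertens, S. Zamir. The maximal variation of a bounded martingale. Israel Journal of Mathematics 27, 1977.

[21] Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[22] Y. T. Lee, M.-C. Yue. Universal barrier is $n$-self-concordant. Mathematics of Operations Research 46, 2021.

[23] K. Fan. Minimax theorems. Proceedings of the National Academy of Sciences 39, 1953.

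## Proofs

**Lemma 1.** *Let $x_0,\dots,x_T$ be any points of $\mathcal X$, and let the maps $\Phi_t$ be computed as in Algorithm 1. Then, for every $\Phi\in\mathcal M$,*
$$L_T(\Phi)\le\frac{2\nu}{h}+5h\sum_{t=1}^Tw_t.$$

*Proof.* Let $\tau_t(\Phi)=F(\Phi_t)+\langle\nabla F(\Phi_t),\Phi-\Phi_t\rangle$ be the tangent of $F$ at $\Phi_t$. With $L_0=0$, define the potential
$$\Xi_t=\max_{\Phi\in\mathcal M}\big[hL_t(\Phi)-\tau_{t+1}(\Phi)\big].$$
The optimality of $\Phi_1$ gives $\Xi_0=-F(\Phi_1)$. We claim that
$$\Xi_t-\Xi_{t-1}\le\tfrac52h^2w_t.\tag{3}$$

Suppose first that $w_t=0$. Then $\ell_t$ is nonnegative on $\mathcal K$ and vanishes at a relative interior point, so it vanishes on $\mathcal K$. Also $\Phi_{t+1}=\Phi_t$, and (3) holds.

Now let $w_t>0$, and write $\Phi_{t+1}=(1-\alpha_t)\Phi_t+\alpha_t\Psi$ with $\Psi\in\mathcal M$. The first-order condition in step 4, divided by $\alpha_t$, reads
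$$hL_t(\Phi-\Psi)-\langle\nabla F(\Phi_{t+1}),\Phi-\Psi\rangle\le0\qquad\text{for all }\Phi\in\mathcal M.$$
Thus $\Psi$ attains the maximum that defines $\Xi_t$. Using $\Psi$ as a candidate in $\Xi_{t-1}$ gives
$$\Xi_t-\Xi_{t-1}\le h\ell_t(\Psi)-\big[\tau_{t+1}(\Psi)-\tau_t(\Psi)\big].\tag{4}$$

Put $b=\ell_t(\Psi)/w_t$ and $\varphi(s)=F(\Phi_t+s(\Psi-\Phi_t))$. The function $\varphi(s)+(1-s)\varphi'(s)$ equals $\tau_t(\Psi)$ at $s=0$ and $\tau_{t+1}(\Psi)$ at $s=\alpha_t$. Therefore
$$
\begin{aligned}
\tau_{t+1}(\Psi)-\tau_t(\Psi)&=\int_0^{\alpha_t}(1-s)\varphi''(s)\,ds
\overset{①}{\ge}\frac12\int_0^{\alpha_t}\frac{(b-1)^2}{(1+s(b-1))^2}\,ds\\
&=\frac{\alpha_t(b-1)^2}{2(1+\alpha_t(b-1))}
\overset{②}{\ge}\frac{w_t}{6}(b-1)^2.
\end{aligned}
$$
Step ① uses $\alpha_t\le1/2$ and (1) with $\ell=\ell_t$. Step ② uses $\alpha_tb=\ell_t(\Psi)/2\le1/2$. By (4),
$$\Xi_t-\Xi_{t-1}\le w_t\Big[hb-\frac{(b-1)^2}{6}\Big]\le w_t\Big[h+\frac32h^2\Big].$$
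Since $h\ge1$, this proves (3).

Finally, fix $\Phi\in\mathcal M$ and use $(\Phi+\Phi_1)/2$ as a candidate in $\Xi_T$. Since $\tau_{T+1}\le F$ and $L_T(\Phi_1)\ge0$, inequality (2) gives
$$\Xi_T\ge\frac h2L_T(\Phi)-F(\Phi_1)-\nu\ln2.$$
Summing (3) and multiplying by $2/h$ proves the lemma. ∎

**Lemma 2.** *Suppose that Algorithm 1 uses the learning rate $\gamma$ throughout an interval $I$ of rounds. For every $y\in\mathcal L_D^T$,*
$$\gamma\sum_{t\in I}\big(f_t(x_t)-f_t(y_t)\big)\le1+2D-\frac12\sum_{t\in I}w_t.$$

*Proof.* Compare $x_t$ with $x_t+s(y_t-x_t)$ in step 2, use the convexity of $f_t$, and let $s\downarrow0$. This gives
$$
\begin{aligned}
\gamma\big(f_t(x_t)-f_t(y_t)\big)&\le\langle\nabla\Phi_t(x_t)-\nabla\Phi_t(x_{t-1}),y_t-x_t\rangle\\
&=B_{\Phi_t}(y_t,x_{t-1})-B_{\Phi_t}(y_t,x_t)-w_t.
\end{aligned}
$$
For consecutive rounds,
$$
\begin{aligned}
B_{\Phi_{t+1}}(y_{t+1},x_t)&\overset{①}{\le}B_{\Phi_{t+1}}(y_t,x_t)+2\|y_{t+1}-y_t\|\\
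&\overset{②}{\le}B_{\Phi_t}(y_t,x_t)+\frac{w_t}{2}+2\|y_{t+1}-y_t\|.
\end{aligned}
$$
Step ① holds because the gradient of $B_\Phi(\cdot,x_t)$ has dual norm at most 2. Step ② holds because $\Phi_{t+1}=(1-\alpha_t)\Phi_t+\alpha_t\Psi$ with $B_\Psi\le1$.

Now sum over $I$. The first divergence is at most one, and the last is nonnegative. ∎

The next lemma builds the hard domain from $N$ binary trees of depth $m$. A node is a string of signs. For $\omega\in\{\pm1\}^m$, let $\omega_{<j}$ denote its first $j-1$ signs.

**Lemma 3.** *Let $\nu=d$ and $N=\lfloor D\rfloor+1$. There is a power of two $m$ with $\Lambda/12\le Nm\le\Lambda$, and a convex body $\mathcal X\subset\mathbb R^d$, with the following structure. For each $i\le N$ there are points $u^i_\omega\in\mathcal X$, indexed by $\omega\in\{\pm1\}^m$, and vectors $a^i_{\pi,+},a^i_{\pi,-}$, indexed by strings $\pi$ of length less than $m$. With $J=1+\log_2m$, they satisfy the following.*

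*(i) $|\langle a^i_{\pi,\pm},x\rangle|\le1$ on $\mathcal X$, and $\langle a^i_{\omega_{<j},+}-a^i_{\omega_{<j},-},\,u^i_\omega\rangle=\omega_j$.*

*(ii) For any leaves $\omega^1,\dots,\omega^N$ there is $S\in\mathcal S$ such that, for all $i,j$ and all $v\in\mathbb R^d$,*
$$|\langle a^i_{\omega^i_{<j},-\omega^i_j},v\rangle|\le4\|v\|_S,\qquad|\langle a^i_{\omega^i_{<j},\omega^i_j},v\rangle|\le9J\|v\|_S.$$

*Proof.* Note that $N\le1+D\le2N$. If $d<16N$, then $N\le\Lambda\le6N$. In this case take $m=1$, the Euclidean unit ball, $u^i_\pm=\pm e_1$, $a^i_{\emptyset,\pm}=\pm e_1/2$ and $S=I/4$.

Otherwise, let $m$ be the largest power of two with $16Nm^2\le d$. Then $\sqrt{dN}/8\le Nm\le\sqrt{dN}/4$ and $\sqrt{dN}\le\Lambda\le\frac32\sqrt{dN}$, which gives the bounds on $Nm$.

*The code.* Put $k=8m$. We claim that there are unit vectors $r_\pi\in\mathbb R^k$ such that, for all leaves $\omega,\omega'$,
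$$\sum_{j:\ \omega_{<j}\ne\omega'_{<j}}\langle r_{\omega_{<j}},r_{\omega'_{<j}}\rangle^2\le1.\tag{5}$$
Draw them independently and uniformly from $\{\pm k^{-1/2}\}^k$. For $\pi\ne\pi'$, the variable $Z=\sqrt k\langle r_\pi,r_{\pi'}\rangle$ satisfies $\mathbb Ee^{sZ}\le e^{s^2/2}$ for all $s$. Averaging over $s\sim\mathcal N(0,1/2)$ gives $\mathbb Ee^{Z^2/4}\le\sqrt2$.

The terms in (5) are independent, because they involve different levels of the tree. By Markov's inequality, a fixed pair of leaves violates (5) with probability at most $2^{m/2}e^{-2m}$. There are $4^m$ pairs and $2^{5/2}<e^2$, so the claim follows.

*The domain.* Select $2Nm$ disjoint blocks of $k$ coordinates, indexed by $(i,j,\pm)$. For $\pi$ of length $j-1$, let $a^i_{\pi,\pm}$ be $r_\pi$ placed in block $(i,j,\pm)$. Put
$$u^i_\omega=\sum_{j=1}^ma^i_{\omega_{<j},\omega_j}.$$
Let $\mathcal X$ be the convex hull of these points and the Euclidean unit ball. Property (i) is immediate.

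*The hidden distance.* For $z\in\mathbb R^m$, set $z_{m+1}=0$ and define the quadratic form
$$Q(z)=\sum_{p=0}^{J-1}\ \sum_{q=0}^{m/2^p-1}\big(z_{q2^p+1}-z_{(q+1)2^p+1}\big)^2.$$
It has three properties.

- $Q(z)\le4J|z|^2$, since each coordinate occurs at most twice at each scale.
- $Q(1,\dots,1,0,\dots,0)\le J$, since at most one difference is nonzero at each scale.
- $z_j^2\le JQ(z)$, since $z_j-z_{m+1}$ is a sum of at most $J$ of the differences.

Given the leaves, define $s^i(v),z^i(v)\in\mathbb R^m$ by
$$s^i_j(v)=\langle a^i_{\omega^i_{<j},-\omega^i_j},v\rangle,\qquad z^i_j(v)=\langle a^i_{\omega^i_{<j},\omega^i_j},v\rangle,$$
and define $S$ by
$$\|v\|_S^2=\frac1{16}\sum_i|s^i(v)|^2+\frac1{72J}\sum_iQ(z^i(v)).$$
Both inequalities in (ii) follow. To show $S\in\mathcal S$, it suffices to check $\|x\|_S^2\le1/4$ on the generators of $\mathcal X$.

The $2Nm$ vectors that define $s$ and $z$ are orthonormal. Hence $\|x\|_S^2\le1/16$ on the unit ball.

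Now let $x=u^i_{\omega'}$, for which only tree $i$ contributes. Let $q$ be the length of the common prefix of $\omega^i$ and $\omega'$. Then $(z^i_j,s^i_j)$ equals $(1,0)$ for $j\le q$, and equals $(0,1)$ for $j=q+1$ if $q<m$. By (5), the squares of all later entries sum to at most one. Thus $|s^i(x)|^2\le2$ and $Q(z^i(x))\le(\sqrt J+2\sqrt J)^2=9J$. It follows that $\|x\|_S^2\le1/8+1/8$. ∎

**Proof of Theorem 1.** Multiply the inequality of Lemma 2 by $10h$ and add that of Lemma 1. Since $h(1+2D)\le2\Lambda$ and $\nu/h\le\Lambda$, we get, for all $y\in\mathcal L_D^T$ and $\Phi\in\mathcal M$,
$$10h\gamma\sum_{t=1}^T\big(f_t(x_t)-f_t(y_t)\big)+L_T(\Phi)\le22\Lambda=T\delta^2.\tag{6}$$
By concavity, $z^{\sigma/2}\le\frac\sigma2\delta^{\sigma-2}z+(1-\frac\sigma2)\delta^\sigma$ for $z\ge0$. The choice of $\gamma$ gives $10h\gamma\cdot\frac\sigma2\delta^{\sigma-2}=1$. Hence
$$\sum_{t=1}^T\big(f_t(x_t)-f_t(y_t)+\ell_t(\Phi)^{\sigma/2}\big)\le\frac\sigma2\delta^{\sigma-2}\,T\delta^2+\Big(1-\frac\sigma2\Big)T\delta^\sigma=T\delta^\sigma.$$
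The comparator's switching cost is nonnegative, so the regret is at most $T\delta^\sigma$. ∎

**Proof of Theorem 2.** We have $f_t(x_{t-1})\le f_t(x_t)+G\ell_t(\Phi)^{1/2}$. Also $\ell_t(\Phi)^{\sigma/2}\le\ell_t(\Phi)^{1/2}$, because $\ell_t(\Phi)\le1$. Using $\sqrt z\le z/(2\delta)+\delta/2$, the regret against $y$ is at most
$$\sum_t\big(f_t(x_t)-f_t(y_t)\big)+\frac{G+1}{2\delta}L_T(\Phi)+\frac{(G+1)T\delta}{2}.$$
Since $10h\gamma=2\delta/(G+1)$, inequality (6) bounds this by $(G+1)T\delta$. ∎

**Proof of Corollary 1.** Take $\mathcal M=\mathcal S$ and $D=0$, so that $\Lambda=\sqrt{1+d}$. Run Algorithm 2 on an interval $I$, and put $\eta=10h\gamma$ and $v_t=x_t-x_{t-1}$. For $y\in\mathcal X$ and positive definite $S\in\mathcal S$, inequality (6) gives
$$
\begin{aligned}
\sum_{t\in I}\langle g_t,x_{t-1}-y\rangle&\le\frac{22\Lambda}{\eta}+\sum_{t\in I}\Big(\|g_t\|_{S^{-1}}\|v_t\|_S-\frac{\|v_t\|_S^2}{\eta}\Big)\\
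&\le\frac{22\Lambda}{\eta}+\frac\eta4\sum_{t\in I}\|g_t\|_{S^{-1}}^2.
\end{aligned}
$$
Let $V_t$ be the infimum of $\sum_{s\le t}\|g_s\|_{S^{-1}}^2$ over these $S$. It is nondecreasing in $t$ and is known before $x_t$ is computed. By scaling, $\sqrt{V_T}$ is the infimum in the corollary.

Rounds with $V_t=0$ have $g_t=0$. On each maximal interval with $V_t\in(4^{k-1},4^k]$, $k\in\mathbb Z$, run a fresh copy from the current point with $\eta=2^{1-k}\sqrt{22\Lambda}$. Its regret is at most $2^k\sqrt{22\Lambda}$. These bounds sum to at most $4\sqrt{22\Lambda V_T}$, and $4\sqrt{22}<19$. ∎

**Proof of Theorem 3.** Use the domain of Lemma 3, and put $n=\lfloor T/(2Nm)\rfloor$. By taking $C$ large, we ensure that $n\ge T/(4\Lambda)$ and that $n$ exceeds any required absolute constant. We draw an instance at random, independently of the method. It suffices to bound the expected regret from below.

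*The instance.* There are $N$ epochs. Each starts with $n$ rounds of zero loss and continues with $m$ phases of $n$ rounds. Any rounds after the last epoch have zero loss.

In phase $j$ of epoch $i$, the prefix $\pi=\omega^i_{<j}$ has already been drawn. Write $a_\pm=a^i_{\pi,\pm}$ and set
$$f_t(x)=-\beta\,\epsilon_t\langle a_+-a_-,x\rangle,$$
where the $\epsilon_t$ are independent uniform signs and $\beta>0$ is chosen below. Let $Z$ be the sum of the signs in the phase. Using a fresh coin, set $\omega^i_j=\operatorname{sign}Z$ with probability $3/4$, and give it the opposite sign otherwise. Here $\operatorname{sign}0=1$. Finally, let $S$ be the matrix that Lemma 3 assigns to these leaves.

*The comparator.* It stays at $u^i_{\omega^i}$ during the phases of epoch $i$. It travels between these points at constant speed during the zero-loss rounds. Its path length is at most $N-1\le D$, and its switching cost is at most $Nn^{1-\sigma}$.

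By Lemma 3(i) and Khintchine's inequality $\mathbb E|Z|\ge\sqrt{n/2}$, its expected operating cost in each phase is
$$-\beta\,\mathbb E[\omega^i_jZ]=-\frac\beta2\,\mathbb E|Z|\le-\beta\sqrt{n/8}.\tag{7}$$

*Part (a).* Put $\rho=1/(12\sqrt n)$ and $\beta=\rho^{\sigma-1}/64$. Then $|f_t|\le1$ on $\mathcal X$. Fix a round $t$ in a phase, and let $v=x_t-x_{t-1}$. Since $\epsilon_t$ is independent of $(x_{t-1},a_+,a_-)$,
$$\mathbb Ef_t(x_t)\ge-\beta\,\mathbb E\big(|\langle a_+,v\rangle|+|\langle a_-,v\rangle|\big).$$
The move $v$ does not depend on the coin that ends the phase. Conditionally on $(v,a_+,a_-)$, each value of $\omega^i_j$ therefore has probability at least $1/4$. The first inequality of Lemma 3(ii), together with $4^\sigma\le16$, gives
$$\mathbb E\|v\|_S^\sigma\ge\frac1{64}\,\mathbb E\big(|\langle a_+,v\rangle|^\sigma+|\langle a_-,v\rangle|^\sigma\big).$$
For $z\ge0$ we have $z^\sigma-\rho^{\sigma-1}z\ge-\rho^\sigma$. So the method's expected total cost in this round is at least $-2\beta\rho$. Its cost in the zero-loss rounds is nonnegative.

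By (7), the expected regret is at least
$$Nm\beta\big(\sqrt{n/8}-2n\rho\big)-Nn^{1-\sigma}\ge\frac{Nm\,n^{1-\sigma/2}}{4608}-Nn^{1-\sigma}.$$
For $n$ large, the second term is at most half of the first. Since $Nm\ge\Lambda/12$ and $n\ge T/(4\Lambda)$, part (a) follows.

*Part (b).* Put $\beta=1/(13J)$. By Lemma 3(ii), every loss is 1-Lipschitz in $\|\cdot\|_S$. An OCO method makes its $t$-th decision before seeing $\epsilon_t$, so its expected operating cost is zero. By (7), the expected regret is at least
$$\frac{Nm\sqrt{n/8}}{13J}-N.$$
Since $m\ge J$ and $n$ is large, this is $\gtrsim\sqrt{T\Lambda}/J$. Finally, $m\le\Lambda/N\le2h$ gives $J\lesssim\log(2+d/(1+D))$. ∎

**Proof of Theorem 4.** *Part (a).* Put $U=1+2D$ and $K=\lceil\log_2(10T^3)\rceil$. Run Algorithm 1 in stages $k=0,\dots,K$ with $\gamma=2^{-k}$, without resetting $\Phi_t$ or $L_t$. A stage $k<K$ ends as soon as its sum of $w_t$ reaches $6U$. That sum is then at most $7U$. Stage $K$ never ends. Let $W$ be its sum of $w_t$, with $W=0$ if it is not reached.

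By Lemma 2, a completed stage $k$ has operating regret at most $-2^{k+1}U$. This cancels the term $2^{k+1}U$ in the bound for the next stage, if that stage is the last one. The total operating regret is therefore at most $U-2^{K-1}W$.

Lemma 1 gives $L_T(\Phi)\le72K\Lambda+5hW$. We use Hölder's inequality, and then $(X+Y)^{\sigma/2}\le X^{\sigma/2}+Y$ for $X\ge1$ and $Y\ge0$. The switching cost is thus at most
$$\lambda T^{1-\sigma/2}L_T(\Phi)^{\sigma/2}\le\lambda T^{1-\sigma/2}\big[(72K\Lambda)^{\sigma/2}+5hW\big].$$
Since $h\le\Lambda\le T$ and $\lambda\le T$, the coefficient of $W$ is at most $5T^3\le2^{K-1}$. So the operating regret absorbs this term. Finally, $U\le2\Lambda\le2T^{1-\sigma/2}\Lambda^{\sigma/2}$.

*Part (b).* Let $f_t(x)=\epsilon_tx/2$ with independent uniform signs, and let $M=\mathbb E\sum_t|x_{t+1}-x_t|$. Since $\epsilon_t$ is independent of $x_{t-1}$, the expected operating cost is at least $-(M+1)/2$. The guarantee for $\sigma=1$ and $D=0$, against $y=0$, gives $(M-1)/2\le\kappa\sqrt T$. Hence the expected operating cost is at least $-2\kappa\sqrt T$.

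Let $n=\lceil(24\kappa)^2\rceil$. If $n>T$, the claim holds. Otherwise, form $D=\lfloor T/n\rfloor$ blocks of length $n$. Let the comparator play the better endpoint in each block and stay in place afterwards. Its path length and switching cost are at most $D$. Its expected operating cost per block is at most $-\frac14\sqrt{n/2}\le-4\kappa$.

The guarantee for $\sigma=2$ now gives
$$4\kappa D-D-2\kappa\sqrt T\le\kappa(1+D)\le2\kappa D.$$
Thus $D\le2\sqrt T$, so $n\ge\sqrt T/3$ and $\kappa\gtrsim T^{1/4}$. ∎

**Proof of Theorem 5.** By Jensen's inequality, replacing a randomized method by its mean does not increase its regret for any fixed losses and $c$. The left side of the theorem therefore equals $\inf_A\sup_{f,y}P(A;f,y)$ over deterministic methods, where
$$P(A;f,y)=\sum_t\big(f_t(x_t)-f_t(y_t)\big)+\Gamma(x,y).$$
The function $\Gamma(\cdot,y)$ is finite and convex on $\mathbb R^{dT}$. It is therefore continuous and has a subgradient everywhere.

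*Upper bound.* A deterministic method assigns a point of $\mathcal X$ to each history of losses. These methods form a convex set that is compact in the product topology, and $P$ is convex and continuous on it. Its expectation is linear in the distribution of $(f,y)$. Under these conditions, Fan's minimax theorem [23] gives
$$\min_A\sup_{f,y}P=\sup_\mu\min_A\mathbb E_\mu P,$$
where $\mu$ ranges over finitely supported distributions.

Given $\mu$, let $\mathcal F_t$ be generated by $f_1,\dots,f_t$, and play $\hat y_t$. Since $f_t$ is $\mathcal F_t$-measurable and convex, $\mathbb Ef_t(\hat y_t)\le\mathbb Ef_t(y_t)$. Hence $\mathbb E_\mu P\le\mathbb E\,\Gamma(\hat y,y)$.

*Lower bound.* Fix $y$ and $(\mathcal F_t)$ on a finite probability space. For each outcome, choose a subgradient $q=(q_1,\dots,q_T)$ of $\Gamma(\cdot,y)$ at $\hat y$. Put
$$f_t(x)=-\langle\mathbb E[q_t\mid\mathcal F_t],x\rangle.$$
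The decision $x_t$ of any deterministic method is then $\mathcal F_t$-measurable. Consequently,
$$\mathbb E\sum_t\big(f_t(x_t)-f_t(y_t)\big)=-\mathbb E\langle q,x-\hat y\rangle.$$
Adding the expectation of $\Gamma(x,y)\ge\Gamma(\hat y,y)+\langle q,x-\hat y\rangle$ gives $\mathbb EP\ge\mathbb E\,\Gamma(\hat y,y)$. ∎
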